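# Wide Leaky ReLU Classifiers Can Get Stuck at Every Scale Below the Lazy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boursier and Flammarion (2025a) showed that arbitrarily wide two-layer ReLU networks can fail to fit a regression dataset when the initialisation is small. They left open whether this can happen with leaky ReLU activations, or in classification. We show that it can, and we determine how large the initialisation may be. Our results hold for every leak, and for both the logistic and the square loss. First, we give an open set of datasets on which, from a small initialisation and at any width, the loss stays arbitrarily close to that of the zero predictor. Wide networks then misclassify all but four training points. Second, we give $\delta$-separated unit norm datasets on which all sufficiently wide networks converge to a spurious local minimum, at every initialisation scale $\lambda\le c/\delta$. This range is optimal up to the constant. At its upper end there is no alignment, and each neuron turns by an angle $O(\delta)$ during the whole training.

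**Keywords:** Gradient Flow, Leaky ReLU Networks, Early Alignment, Initialisation Scale, Spurious Minima

## 1. Introduction

Two lines of work explain why gradient methods fit the training data with wide two-layer networks. For a large initialisation scale, the network stays close to its linearisation and the loss goes to zero (Du et al., 2019; Chizat et al., 2019). For smaller scales, mean field theory shows that an infinitely wide network whose neurons cover all directions can only converge to a global minimum (Chizat and Bach, 2018; Wojtowytsch, 2020). The second explanation requires a smooth activation or a continuous data distribution.

Boursier and Flammarion (2025a) proved that this requirement cannot be dropped. From a small initialisation, the neurons first gather around a few directions, a phenomenon described by Maennel et al. (2018). On a three point dataset, this *early alignment* traps the network at the best linear predictor, whatever its width. Boursier and Flammarion (2025b) later reached a similar conclusion for a linear data model with many samples.

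Both results concern the ReLU activation, the square loss and a small scale. The first two restrictions are raised as open problems by Boursier and Flammarion (2025a, Section 6). With a leak, some neurons in their example align arbitrarily slowly, and they only obtain failure for a scale that shrinks with the width. They conjecture that other datasets lead to failure with a leak, and that failure also occurs in classification.

Other negative results do not settle these questions. Spurious local minima exist for leaky ReLU networks (Yun et al., 2019) and for ReLU networks of arbitrarily large width (Zimmermann et al., 2026), but this does not mean that training reaches them. Holzmüller and Steinwart (2022) do prove that leaky ReLU networks can get stuck in regression. Their biases are however initialised at zero, so the directions needed to fit the data are missing from the start.

**Contributions.** We remove all three restrictions, for an initialisation that is uniform over directions.

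Theorem 1 answers the two open problems at once. For any leak, it gives an open set of classification datasets on which training fails for all scales below a threshold independent of the width. The network learns almost nothing, and its training error can be arbitrarily close to 100%.

Theorem 2, our main result, shows how far such a threshold can be raised. On a dataset with separation $\delta$, arbitrarily wide networks fail for every scale $\lambda\in(0,c/\delta]$. By the usual lazy training argument (Proposition 3), every $\delta$-separated planar dataset is fitted when $\lambda\ge C/\delta$. In the worst case, wide networks therefore succeed only at the scales covered by that argument.

We borrow several ideas. Williams et al. (2019) observed that data points attract or repel the kinks of neurons. The division into phases, ending with a local Polyak–Łojasiewicz argument, follows Boursier and Flammarion (2025a), who build on Chatterjee (2022). Limits that perform a separate linear regression on each cluster of data appear in Holzmüller and Steinwart (2022). Alternating labels on the circle were used by Munteanu et al. (2022) as a hard instance for narrow networks.

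## 2. Setting

The data are $n$ inputs $x_k\in\mathbb R^2$ with labels $y_k\in\{-1,1\}$. The network and its training loss are
$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1n\sum_{k=1}^n\ell(h_\theta(x_k),y_k).$$
Here $\sigma(z)=\max(z,\gamma z)$ with $\gamma\in[0,1)$, and $\ell(\hat y,y)$ is either $\ln(1+e^{-\hat yy})$ or $\frac12(\hat y-y)^2$. Define the residuals $r_k=-\frac1n\partial_1\ell(h_\theta(x_k),y_k)$ and
$$G(w)=\sum_k r_k\sigma(\langle w,x_k\rangle),\qquad \mathfrak D(w)=\Big\{\sum_k\eta_kr_kx_k\ \Big|\ \eta_k\in\partial\sigma(\langle w,x_k\rangle)\Big\}.$$
When $h_\theta=0$, we have $r_k=r_*y_k$ for a constant $r_*>0$. We set $b=(1-\gamma)r_*$.

A *solution* of the gradient flow is a locally absolutely continuous curve $\theta^t$ such that, for almost every $t$,
$$\dot w_j=a_jD_j,\qquad \dot a_j=\langle w_j,D_j\rangle,\qquad D_j\in\mathfrak D(w_j).\tag{1}$$
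This covers all Clarke subgradient flows of $L$. Solutions need not be unique, and our results hold for all of them.

**Initialisation.** Let $e(\phi)=(\cos\phi,\sin\phi)$ and $e^\perp(\phi)=e(\phi+\pi/2)$. For a scale $\lambda>0$, we take
$$(a_j^0,w_j^0)=\frac{\lambda}{\sqrt m}\big(\mathsf s_j,e(\phi_j^0)\big),$$
with independent uniform signs $\mathsf s_j$ and angles $\phi_j^0$. This is a perfectly balanced initialisation in the sense of Boursier and Flammarion (2025a).

Equation (1) preserves $a_j^2-\|w_j\|^2$, and $a_j$ never vanishes by Grönwall's inequality. A neuron is thus described by its fixed sign $\mathsf s_j$, its angle $\phi_j$ and its *mass* $\mu_j=a_j^2=\|w_j\|^2$. They satisfy
$$\dot\phi_j=\mathsf s_j\langle D_j,e^\perp(\phi_j)\rangle,\qquad \frac{d}{dt}\ln\mu_j=2\mathsf s_jG(e(\phi_j)).\tag{2}$$
The total mass $\mu=\sum_j\mu_j$ starts at $\lambda^2$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so the chain rule applies and gives
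$$\frac{d}{dt}(a_jw_j)=\mu_j\big(I+e(\phi_j)e(\phi_j)^\top\big)D_j,\qquad \dot L=-\sum_j\mu_j\big(\|D_j\|^2+G(e(\phi_j))^2\big).\tag{3}$$

A *kink* is an angle $\phi$ such that $e(\phi)$ is orthogonal to an input. The *slopes* at $\phi$ are the numbers $\langle D,e^\perp(\phi)\rangle$ with $D\in\mathfrak D(e(\phi))$. Away from the kinks, the only slope is the derivative of $\phi\mapsto G(e(\phi))$. By (2), positive neurons climb this function and negative neurons descend it.

**Lemma 1.** *Suppose that for every $j$ we have $a_j\neq0$, $G(w_j)=0$ and $a_jG\le0$ near $w_j$. Then $\theta$ is a local minimum of $L$.*

*Proof.* Convexity of $\ell$ gives $L(\theta')\ge L(\theta)-\sum_j\big(a_j'G(w_j')-a_jG(w_j)\big)$, where $G$ is computed at $\theta$. ∎

### 2.1 Notations

The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, **depend only on $n$, $\gamma$ and $\ell$**. They may change from line to line. We use $\Theta$ only for positive quantities, and we write $\|h\|=\max_k|h_{\theta^t}(x_k)|$. Complete proofs are in the appendix.

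## 3. Failure with Small Initialisation

Fix $K\ge1$ and a small $\delta>0$. Our reference dataset has $n=8K+4$ points:

- the points $\frac{\varrho}{K}\big(\frac{k\delta}{K},1\big)$ for $\varrho\in\{1,-2\}$ and $k\in\{\pm1,\dots,\pm K\}$, with label $+1$;
- the points $(0,2+\delta)$ and $(0,-4-\delta)$, with label $-1$;
- all the above points with their two coordinates swapped and their label reversed.

**Theorem 1.** *For any small enough $\delta$, there exist a neighbourhood of the reference inputs and $\tilde\lambda>0$ such that the following holds for all inputs in this neighbourhood, all $\lambda<\tilde\lambda$ and all $m$.*

1. *Almost surely, every solution satisfies $\|h\|\le C\delta$ and $L(\theta^t)\ge\ell(0,1)-C\delta^2$ at all times.*
2. *With probability at least $1-4(4/5)^m$, every solution converges to a local minimum of $L$ that misclassifies $n-4$ points.*

On a dense open subset of this neighbourhood, no two inputs are proportional. The functions $w\mapsto\sigma(\langle w,x_k\rangle)$ then have distinct kinks and are linearly independent. Hence $\inf L=0$ as soon as $m\ge n$.

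**Sketch of proof.** For the reference data and $h_\theta=0$,
$$G(s,s')=b\big[\Phi(s,s')-\Phi(s',s)\big],\qquad \Phi(s,s')=\frac3K\sum_{k=1}^K\Big(\frac{k\delta}K|s|-|s'|\Big)_+-\delta|s'|.\tag{4}$$
On the circle, this function has two maxima and two minima, all at kinks. Its slopes are bounded away from zero elsewhere. Thus no neuron is slow, and all of them land on four rays in a time independent of $m$. The extrema are narrow spikes, of height $\Theta(\delta)$ and slope $\Theta(1)$. Fitting the masses of the four rays changes the slopes by $O(\delta)$ only, so the neurons never leave.

## 4. Failure up to the Lazy Threshold

The proof of Theorem 1 needs the neurons to align before the predictions move, hence a small scale. The next dataset does not rely on this.

Let $N\ge8$ be even and $n=3N$. For $p\in\{0,1,2\}$ and $k\in[N]$, set
$$x_{p,k}=e(\vartheta_p+z_k\delta),\qquad \vartheta_p=\frac{2\pi p}{3},\qquad z_k=k-\frac{N+1}2 .$$
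The label of $x_{p,k}$ is $y_k$, where $y_1=1$, $y_N=-1$ and $y_k=(-1)^k$ otherwise. For $N=8$, each of the three *clusters* reads $(+,+,-,+,-,+,-,-)$. We call this dataset $\mathcal D_\delta$. It is *$\delta$-separated*: its inputs have unit norm and span lines at pairwise angles at least $\delta$.

**Condition 1.** No initial angle is a kink, and for each sign $\mathsf s$ and each arc $J$,
$$\Big|\frac1m\#\{j:\mathsf s_j=\mathsf s,\ \phi_j^0\in J\}-\frac{|J|}{4\pi}\Big|\le\delta^3 .$$

This condition does not involve $\lambda$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it holds with probability at least $1-2e^{-m\delta^6/8}$.

**Theorem 2.** *There exist $c_1,\delta_1>0$, depending only on $n,\gamma,\ell$, with the following property. Let $\delta\le\delta_1$ and assume Condition 1. For every $\lambda\in(0,c_1/\delta]$, every solution on $\mathcal D_\delta$ converges to a local minimum $\theta^\infty$ of $L$. Moreover:*

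1. *on each cluster, $h_{\theta^\infty}$ agrees with the best linear predictor of that cluster, and it misclassifies at least $n/2-6$ points in total;*
2. *for all $j$ and $t$, $\ |\phi_j^t-\phi_j^0|+|\ln(\mu_j^t/\mu_j^0)|\le C/(\lambda^2\delta)$.*

The range of scales cannot be enlarged by more than a constant factor, for this dataset or any other with the same size and separation. This follows from the argument of Du et al. (2019), which we adapt to our setting in Appendix C.

**Proposition 3.** *There exist $C_2,\delta_2>0$, depending only on $n,\gamma,\ell$, with the following property. On any $\delta$-separated dataset with $\delta\le\delta_2$, under Condition 1 and for $\lambda\ge C_2/\delta$, every solution satisfies $L(\theta^t)\to0$.*

### 4.1 Sketch of Proof

The kinks of $\mathcal D_\delta$ are the angles $\psi_i+z_k\delta$, where $\psi_i=(2i+1)\pi/6$ for $i\in\mathbb Z/6$. We split the circle into six open *windows* and six closed *sectors*,
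$$W_i=\{\psi_i+z\delta:\ z_1<z<z_N\},\qquad \mathcal C_i=\{\phi:\ |\phi-i\pi/3|\le\omega\},\qquad \omega=\pi/6-z_N\delta .$$
Only neurons in a window are nonlinear on a cluster. We show that the windows empty and never fill again.

The partial sums $Y_k=y_1+\dots+y_k$ are $1,2,1,\dots,2,1$ for $k<N$, and $Y_N=0$. As a result, $G$ is initially a sawtooth. It rises with slope $\Theta(1)$ across each window and falls with slope $\Theta(\delta)$ across each sector.

For a neuron in $\mathcal C_i$, let $\chi_j=\mathsf s_j(i\pi/3-\phi_j)\in[-\omega,\omega]$. The sawtooth increases $\chi_j$ up to the end $\chi_j=\omega$, where the steep window blocks the neuron. At the other end, the window would draw it in. We call the neuron *sheltered* if $\chi_j>-\omega$, and *parked* if $\chi_j=\omega$. Sheltered neurons form twelve *groups* $l=(i,\mathsf s)$, with masses $\mathsf m_l$.

When the windows are empty, the network is linear on each cluster. For some $u,q\in\mathbb R^3$,
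$$h_\theta(x_{p,k})=u_p\cos(z_k\delta)-q_p\frac{\sin(z_k\delta)}{\delta},\qquad L=\sum_pf(u_p,q_p),\tag{5}$$
where $f$ is the convex function obtained by summing $\ell/n$ over one cluster. Let $L^*=3\min f$. The sectors only see the residuals through the vector $g\in(\mathbb R^2)^3$ given by $g_p=\sum_kr_{p,k}x_{p,k}$.

We fix a small $\kappa>0$, and then $\varepsilon>0$ small enough depending on $\kappa$. The three lemmas below assume Condition 1, $\delta\le\varepsilon$ and $\lambda^2\delta^2\le\varepsilon$. Constants do not depend on $\kappa$ or $\varepsilon$, except for those written $C_\kappa$, which depend on $\kappa$.

#### 4.1.1 Phase 1

The neurons in the windows have total mass $O(\lambda^2\delta)$. They can only create differences of order $\lambda^2\delta^2$ between the predictions within a cluster. They are therefore swept out before the residuals change, which explains the threshold $1/\delta$.

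**Lemma 2 (Phase 1).** *At some time $t_1=O(\delta)$, all neurons are sheltered, $\|q\|=O(\varepsilon)$ and $\|u\|=O(\varepsilon\delta)$. On $[0,t_1]$, masses change by a factor $1+O(\delta^2)$. Angles change by $O(\delta)$, and by $O(\delta^2)$ for neurons that start in a sector.*

#### 4.1.2 Phase 2

The network then learns the linear trend of each cluster. Meanwhile every $\chi_j$ increases, which opens a gap at the unsafe end of each sector. The main difficulty is that the sawtooth shape depends on the symmetry between the clusters. The initialisation is only approximately symmetric, and the length of this phase diverges as $\lambda\to0$. We use convexity to show that the asymmetry stays small uniformly in $\lambda$.

**Lemma 3 (Phase 2).** *There is a finite time $t_2>t_1$ such that all neurons are sheltered on $[t_1,t_2]$ and, with $\rho=1/(\delta\mu(t_2))$:*

1. *at time $t_2$, $L-L^*=O(\kappa^2)$ and $\mathsf m_l=\Theta(\mu)$ for all $l$;*
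2. *$\rho=O(1)$ and $\chi_j(t_2)+\omega\ge c\rho$ for all $j$;*
3. *$\rho+\int_{t_1}^{t_2}\|g\|\,dt=O(1/(\lambda^2\delta))$;*
4. *if $\lambda^2\delta\le c$, all neurons are parked at time $t_2$.*

#### 4.1.3 Phase 3

The remaining motion is too short to close the gap.

**Lemma 4 (Phase 3).** *For all $t\ge t_2$, every neuron is sheltered with $\chi_j+\omega\ge c\rho$. Moreover $\int_{t_2}^\infty\|g\|\,dt=O(\kappa\rho)$ and $L\to L^*$.*

## 5. Discussion

**Omnidirectionality of the weights.** All our bounds are uniform in $m$, so the lower bounds on the loss pass to any infinite width limit. They do not contradict Chizat and Bach (2018) or Wojtowytsch (2020), since the activation has a kink and the data are finite. Dead neurons play no role here. In both examples, the initial function $G$ has no smooth critical point near which neurons could linger, and this is why a leak does not help.

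**Scale of initialisation.** Boursier and Flammarion (2025a) suggest that an intermediate scale may combine feature learning with global convergence. Theorem 2 shows that this has no worst case guarantee. It also separates spurious convergence from alignment. For $\lambda\le c\,\delta^{-1/2}$, all neurons reach twelve rays. For $\delta^{-1/2}\ll\lambda\le c_1/\delta$, every neuron barely moves. The final predictions on the training set are the same in both cases.

**Generality of the results.** We only treat gradient flow, planar inputs and balanced initialisation, and we do not track the dependence of the constants on $n$ and $\gamma$. Theorem 1 holds on an open set, but uses inputs of different norms. Theorem 2 has unit norm inputs, but uses their exact symmetry. We do not know whether a single open set of datasets fails on the whole range $(0,c/\delta]$.

## 6. Conclusion

The failure of arbitrarily wide networks is not specific to the ReLU activation, to regression or to small initialisation. It occurs for every leak and in classification. On $\delta$-separated data it can persist up to a scale of order $1/\delta$, and no further.

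## Appendix A. Proof of Theorem 1

**Slopes of the zero predictor.** We have $\sigma(z)=\frac{1+\gamma}2z+\frac{1-\gamma}2|z|$, and the reference data satisfy $\sum_ky_kx_k=0$. For these data and $h_\theta=0$, we thus get $G(w)=\frac b2\sum_ky_k|\langle w,x_k\rangle|$, which is (4). The elements of $\mathfrak D(w)$ are the vectors $\frac b2\sum_k\xi_ky_kx_k$, where $\xi_k$ is a subgradient of $|\cdot|$ at $\langle w,x_k\rangle$.

Let $\mathcal N$ be the set of angles at distance less than $\delta/(2K)$ from a coordinate axis. Off the axes, inputs that share a kink have the same label, so every slope lies between the two one-sided derivatives of $G$. By (4), all slopes outside $\mathcal N$ have size at least $b\delta$ and point towards the horizontal axis. The set of slopes is upper semicontinuous in the angle and the inputs. The same therefore holds with $b\delta/2$ in a small neighbourhood of the reference inputs.

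For such inputs, let $v_1\approx(1,0)$ be the unit vector orthogonal to the input near $(0,-4-\delta)$. Define $v_2\approx(0,1)$ likewise from the swapped input, and let $v_3=-v_1$, $v_4=-v_2$. Consider an angle of $\mathcal N$ near the horizontal axis, off the rays $v_1,v_3$. The contributions to its slopes are as follows.

- The input near $(0,-4-\delta)$ contributes $2b+O(\delta)$, directed towards the nearby ray.
- The input near $(0,2+\delta)$ contributes at most $b+O(\delta)$ in absolute value.
- The rest contributes $O(\delta)$. Indeed, the points $\frac\varrho K(\pm\frac{k\delta}K,1)$ have opposite values of $\xi$, and the swapped reference points add $\pm b\delta(1,0)$ to $D$.

The vertical axis is handled in the same way. In summary, off the four rays all slopes point from $v_2,v_4$ towards $v_1,v_3$. Their size is at least $b\delta/2$, and at least $b/2$ in $\mathcal N$. For a nonzero predictor, the slopes change by $O(\|h\|)$.

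**Alignment.** Let $T=8/(b\delta)$. We have $\|h\|\le C\mu$, and $\dot\mu\le C\mu$ while $\|h\|\le1$. We can thus choose $\tilde\lambda$, independently of $m$, so that $\mu\le\delta^2$ on $[0,T]$. During this time, the slopes off the four rays have size at least $b\delta/4$.

Almost surely, no neuron starts on one of these rays. By time $T$, every positive neuron is then on $v_1$ or $v_3$, and every negative neuron is on $v_2$ or $v_4$. They remain there as long as $\|h\|\le c$, since the slopes in $\mathcal N$ keep their signs.

**The four neuron network.** Let $\mathsf m_l$ be the mass on $v_l$, and let $u_l=\mathsf m_l-\gamma\mathsf m_{l+2}$ with indices modulo 4. While the neurons are on the rays,
$$h_\theta(x)=\sum_{l=1}^4(-1)^{l+1}u_l\langle v_l,x\rangle_+ ,$$
and the loss is a convex function $F(u)$.

For the reference data, $-\partial_lF(0)=r_*\delta\big(1+\frac{3(K+1)}{2K}\big)$. Hence $-\partial_lF(0)=\Theta(\delta)$ in a small neighbourhood. Each input is within an angle $O(\delta)$ of some $v_l$. On the unit ball, the Hessian of $F$ thus has diagonal entries $\Theta(1)$ and off-diagonal entries $O(\delta)$. It follows that:

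- the set $\{F\le F(0)+\delta^2\}$ lies in the ball of radius $C\delta$;
- $\min F\ge F(0)-C\delta^2$;
- the minimiser satisfies $u_l^*=\Theta(\delta)$ for all $l$.

At time $T$ we have $\|u\|=O(\delta^2)$, so $L\le F(0)+\delta^2$. The loss does not increase, so $\|h\|\le C\delta$ as long as the neurons are on the rays. For small $\delta$, they therefore never leave. This proves the first point.

**The limit.** Each neuron joins each ray with probability at least $1/5$. All four masses are thus positive with probability at least $1-4(4/5)^m$. We work on this event.

The masses $\mathsf m_l^*=(u_l^*+\gamma u^*_{l+2})/(1-\gamma^2)$ are positive. By (2), $\dot{\mathsf m}_l=-2\mathsf m_l\,\partial L/\partial\mathsf m_l$, so convexity gives
$$\frac{d}{dt}\sum_l(\mathsf m_l-\mathsf m_l^*\ln\mathsf m_l)\le-2(L-\min F).$$
The sum is bounded below and $L$ is monotone. Hence $L\to\min F$ and $\mathsf m\to\mathsf m^*$. Neurons on the same ray grow proportionally, so $\theta^t$ converges.

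In the limit, $G(v_l)=0$ and the slopes in $\mathcal N$ have kept their signs, so Lemma 1 applies. An input $x$ near $v_l$ receives the prediction $(-1)^{l+1}u_l^*\|x\|+O(\delta^2)$. This has the correct sign only for the four inputs whose reference position is on an axis. ∎

## Appendix B. Proof of Theorem 2

Integration by parts turns Condition 1 into the following statement. If a function of $(\mathsf s,\phi^0)$ has supremum norm and total variation $O(1)$, its average over the neurons is within $O(\delta^3)$ of its mean under the uniform law. In particular,
$$\|h\|=O(\lambda^2\delta^3)\quad\text{at time }0.\tag{6}$$
Since $\lambda^2\delta^2\le\varepsilon$, we have $L\le1$ and $r_{p,k}=O(1)$ at all times.

### B.1 Additional Quantities

**Sectors.** Define $\mathbf v\in(\mathbb R^2)^3$ by $\mathbf v_p=-e^\perp(\vartheta_p)$. Define the isometry $R:\mathbb R^3\to(\mathbb R^2)^3$ by $(Ru)_p=u_pe(\vartheta_p)$, so that $R^\top\mathbf v=0$.

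Let $P_i:\mathbb R^2\to(\mathbb R^2)^3$ be given by $(P_iw)_p=\sigma_{ip}w$, where $\sigma_{ip}=\sigma'(\cos(i\pi/3-\vartheta_p))$. On $\mathcal C_i$ we have $G(w)=\langle P_i^\top g,w\rangle$, and in its interior $\mathfrak D=\{P_i^\top g\}$.

The vector $(\sigma_{ip})_p$ is a permutation of $(1,\gamma,\gamma)$ for even $i$, and of $(\gamma,1,1)$ for odd $i$. The three vectors with even $i$ are linearly independent. Together with $\sum_p\mathbf v_p=0$, this gives
$$P_i^\top\mathbf v=-(1-\gamma)e^\perp(i\pi/3),\qquad\sum_iP_ie^\perp(i\pi/3)=-2(1-\gamma)\mathbf v,\qquad\sum_iP_iP_i^\top\succeq cI.\tag{7}$$
For any decomposition $g=A\mathbf v+\Delta$ with $A\in\mathbb R$, a sheltered neuron therefore satisfies
$$\dot\chi_j=(1-\gamma)A\cos\chi_j+O(\|\Delta\|)\ \text{ if }\chi_j<\omega,\qquad\frac d{dt}\ln\mu_j=2(1-\gamma)A\sin\chi_j+O(\|\Delta\|).\tag{8}$$

**Windows.** The kinks of $W_i$ come from the cluster $p$ with $\psi_i=\vartheta_p\pm\pi/2$. They cut $W_i$ into $N-1$ open *cells*. Crossing the $k$-th kink counterclockwise adds $(1-\gamma)r_{p,k}e^\perp(\psi_i+z_k\delta)$ to $D$. On the $k$-th cell, we thus have
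$$D=(1-\gamma)(r_{p,1}+\dots+r_{p,k})\,e^\perp(\psi_i)+O(\|g\|+\delta).\tag{9}$$
At a kink, $\mathfrak D$ is the segment between the two adjacent values.

We say that *the walls hold* if the slopes are bounded below by a positive number on the first and last cell of every window. This is an open condition on the residuals. By (2), while the walls hold, no neuron can leave its sector through the end $\chi_j=\omega$.

**The kernel.** Let $\beta=\sum_jP_{i(j)}a_jw_j$, where the sum runs over the sheltered neurons and $i(j)$ is the sector of $j$. These neurons contribute $\langle\beta_p,x_{p,k}\rangle$ to $h_\theta(x_{p,k})$.

At almost every time when $j$ is parked, $\dot\phi_j=0$, so $D_j=e(\phi_j)e(\phi_j)^\top P_{i(j)}^\top g$. By (3), the sheltered neurons thus contribute $\langle(Mg)_p,x_{p,k}\rangle$ to the time derivative of $h_\theta(x_{p,k})$, where
$$M=\sum_j\mu_jP_{i(j)}B_jP_{i(j)}^\top,\qquad B_j=\begin{cases}I+e(\phi_j)e(\phi_j)^\top&\text{if }\chi_j<\omega,\\ 2\,e(\phi_j)e(\phi_j)^\top&\text{if }\chi_j=\omega.\end{cases}\tag{10}$$

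When all neurons are sheltered, $L$ is a convex function $F(\beta)$, with $g=-\nabla F(\beta)$ and $\dot\beta=Mg$. In the coordinates (5),
$$\beta_p=u_pe(\vartheta_p)+\frac{q_p}\delta\mathbf v_p,\qquad g_p=-\partial_uf(u_p,q_p)\,e(\vartheta_p)-\delta\,\partial_qf(u_p,q_p)\,\mathbf v_p .\tag{11}$$

### B.2 Additional Lemmas

Call a distribution of mass over sheltered positions *symmetric* if its distribution in $\chi$ is the same in all twelve groups. We extend (10) to such distributions by integration.

**Lemma 5.** *We have $c\min_l\mathsf m_l\,I\preceq M\preceq C\mu I$. For a symmetric distribution, $M\mathbf v\in\mathbb R\mathbf v$.*

*Proof.* In the group $l=(i,\mathsf s)$, we have $B_j\succeq e_le_l^\top$ with $e_l=e(i\pi/3-\mathsf s\omega)$. The two vectors $e_l$ of a sector form an angle close to $\pi/3$. The lower bound then follows from (7), and the upper bound is immediate.

For a given $\chi$, the sum of the matrices $B$ over the two signs commutes with the reflection across $e(i\pi/3)$. It thus has $e^\perp(i\pi/3)$ as an eigenvector, with an eigenvalue independent of $i$. The first two identities of (7) conclude. ∎

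**Lemma 6.** *For small $\delta$, the set $\{f\le1\}$ lies in a ball of radius $O(1)$ centred at the origin. On this ball, the eigenvalues of $\nabla^2f$ are $\Theta(1)$ and the third derivatives are $O(1)$. The function $f$ is even in $u$, and its minimiser is $(0,q^*)$ with $q^*=\Theta(1)$.*

*Moreover, there is a constant $c_0>0$ such that the walls hold whenever the windows are empty, $|u_p|\le c_0$ and $q_p\le q^*+c_0$ for all $p$.*

*Proof.* As $\delta\to0$, $f$ and its derivatives converge locally uniformly to those of $f_0(u,q)=\frac1n\sum_k\ell(u-qz_k,y_k)$. The Hessian of $f_0$ is positive definite. This function is also coercive. For the logistic loss, this is because the labels contain the pattern $(+,-,+)$, so any nonzero affine function has a negative margin at some point. With convexity, this gives the claims on the ball.

Evenness follows from $y_{N+1-k}=-y_k$ and $z_{N+1-k}=-z_k$. Summation by parts gives $\sum_kz_ky_k=-\sum_{k<N}Y_k=-(3N-4)/2$. Hence $\partial_qf_0(0,0)<0$ and $q^*=\Theta(1)$.

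We now check that $r_{p,1}\ge c$ and $-r_{p,N}\ge c$, with $c$ independent of the small constant $c_0$. For the logistic loss, this holds because the predictions are bounded. For the square loss, as $\delta\to0$,
$$z_Nq^*\to z_N\frac{(3N-4)/2}{\sum_kz_k^2}=\frac{3(3N-4)}{N(N+1)}\le\frac56,$$
since $N\ge8$. Thus $h_\theta(x_{p,1})\le0.9$ and $h_\theta(x_{p,N})\ge-0.9$.

Finally, $\|g\|$ and $\sum_kr_{p,k}$ are $O(c_0+\delta)$ by (11). Equation (9) then shows that the walls hold. ∎

### B.3 Phase 1

*Proof of Lemma 2.* Let $t_1=2N\delta/b$ and $S_p=\sum_kr_{p,k}$. By (6), both $\|h\|$ and $\|S\|$ are initially $O(\varepsilon\delta)$. We work on the largest interval $[0,T]\subset[0,t_1]$ on which $\|h\|\le\sqrt\varepsilon$ and $\|S\|\le\sqrt\varepsilon\,\delta$. We show that in fact $\|h\|=O(\varepsilon)$ and $\|S\|=O(\varepsilon\delta)$ there, which forces $T=t_1$.

**Step 1: motion of the neurons.** We have $r_{p,k}=r_*y_k+O(\|h\|)$ and $x_{p,k}=e(\vartheta_p)-z_k\delta\mathbf v_p+O(\delta^2)$. Hence
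$$g=RS+A_0\mathbf v+O(\delta\|h\|+\delta^2),\qquad A_0=r_*\delta(3N-4)/2.\tag{12}$$
In particular $g=A_0\mathbf v+O(\sqrt\varepsilon\,\delta)$. By (9), the slope on the $k$-th cell of a window is $bY_k+O(\|h\|+\delta)\ge b/2$. Also $G=O(\delta)$ on the whole circle.

The walls thus hold, and a neuron starting in a window is parked in time less than $t_1$. By (8), $\chi_j$ is nondecreasing for sheltered neurons, so they stay sheltered. They move at speed $O(\delta)$. The claims on angles and masses follow.

**Step 2: bound on $\|h\|$.** Let $x,x'$ be in the same cluster. For a neuron starting in a sector, the contribution to $h_\theta(x)-h_\theta(x')$ is $\sigma_{ip}\mathsf s_j\mu_j\langle e(\phi_j),x-x'\rangle$. It changes by $O(\lambda^2\delta^3/m)$ on $[0,T]$. The other neurons number $O(\delta m)$, and each contributes $O(\lambda^2\delta/m)$. With (6), this gives
$$h_\theta(x)-h_\theta(x')=O(\lambda^2\delta^2)=O(\varepsilon).$$
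Since $\sum_ky_k=0$, the mean value theorem writes $-S_p$ as a combination of the values $h_\theta(x_{p,k})$ with coefficients $\Theta(1)$. Therefore $\|h\|=O(\|S\|+\varepsilon)=O(\varepsilon)$.

**Step 3: bound on $\|S\|$.** By Step 1 and Condition 1, $M=\lambda^2(M_*+O(\delta))$, where $M_*$ is the kernel of the uniform law restricted to the sectors. By Lemma 5, $\Gamma=R^\top M_*R\succeq cI$ and $R^\top M_*\mathbf v=0$. By (12), the sheltered neurons thus contribute $\lambda^2[(\Gamma S)_p+O(\varepsilon\delta)]$ to the derivative of $h_\theta(x_{p,k})$.

The neurons in the windows contribute $O(\lambda^2\delta)$, and we need a cancellation. Let $Y(z)=Y_k$ on $(z_k,z_{k+1})$, and let $U(z)=\int_0^zdz'/Y(z')$. The function $Y$ is even, so $U$ is odd. By (2) and (9), a neuron at angle $\psi_i+z(t)\delta$ satisfies, until it exits the window,
$$U(z(t))=U(z(0))+\mathsf s_jbt/\delta+O(\varepsilon).$$

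For the $k$-th cell $J$ of $W_i$, write $Y_J=Y_k$ and $\psi_J=\psi_i$. Let $\nu_J(t)$ be the probability, under the uniform law, that a neuron starts in $W_i$ with
$$U(z(0))+\mathsf sbt/\delta\in\big(U(z_k),U(z_{k+1})\big).$$
This event determines whether the neuron is in $J$ at time $t$, except for initial angles in $O(1)$ arcs of length $O(\varepsilon\delta)$. By Condition 1, the fraction of neurons in $J$ is $\nu_J(t)+O(\varepsilon\delta)$.

Let $\sigma'_J(x)$ be the value of $\sigma'(\langle e(\phi),x\rangle)$ on $J$. Equations (3) and (9) give, almost everywhere,
$$\frac d{dt}h_\theta(x_{p,k})=\lambda^2\big[(\Gamma S)_p+\Psi(x_{p,k})+O(\varepsilon\delta)\big],\qquad\Psi(x)=b\sum_J\nu_JY_J\,\sigma_J'(x)\langle e^\perp(\psi_J),x\rangle.\tag{13}$$

Let $Q$ be the reflection across $e(\vartheta_p)$. It permutes the cells and the points of cluster $p$. It preserves $Y_J$, and it preserves $\nu_J$ because the uniform law is invariant under $(z,\mathsf s)\mapsto(-z,-\mathsf s)$. Moreover $\sigma'_{QJ}(Qx)=\sigma'_J(x)$ and $e^\perp(\psi_{QJ})=-Qe^\perp(\psi_J)$. Hence $\Psi(Qx)=-\Psi(x)$, and $\sum_k\Psi(x_{p,k})=0$.

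Each derivative in (13) is $O(\lambda^2\delta)$. Also $\partial_1^2\ell=\ell_2+O(\varepsilon)$ at every data point, where $\ell_2=\partial_1^2\ell(0,\pm1)$. Summing over $k$ gives
$$\dot S=-\tfrac{\ell_2}3\lambda^2\big(\Gamma S+O(\varepsilon\delta)\big).$$
So $\|S\|$ decreases whenever it exceeds $C\varepsilon\delta$. This proves $\|S\|=O(\varepsilon\delta)$, and thus $T=t_1$.

At time $t_1$, Step 2 gives $\|q\|=O(\varepsilon)$. Equations (11) and (12) give $\partial_uf(u_p,q_p)=O(\varepsilon\delta)$. As $f$ is strongly convex and even in $u$, we get $\|u\|=O(\varepsilon\delta)$. ∎

### B.4 Phase 2

*Proof of Lemma 3.* Let $\bar q$ be the mean of the $q_p$. The orthogonal projection of $\beta$ on $\mathbb R\mathbf v$ is $\bar\beta=\bar q\,\mathbf v/\delta$. Define
$$A=-\delta\,\partial_qf(0,\bar q),\qquad\Delta=g-A\mathbf v,\qquad\alpha=\|u\|/\delta+\|q-\bar q\mathbf 1\|.$$
Then $\nabla F(\bar\beta)=-A\mathbf v$, and $\|\Delta\|=O(\delta\alpha)$ by (11). The quantity $\alpha$ measures the asymmetry of the predictions. Lemma 2 gives $\alpha(t_1)=O(\varepsilon)$.

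Let $[t_1,t_2)$ be the largest interval on which all neurons are sheltered, $\alpha<\kappa^2$ and $\bar q<q^*-\kappa$.

**Step 1: motion of the neurons.** On this interval, the walls hold by Lemma 6. We also have $c\kappa\delta\le A\le C\delta$, so $\|\Delta\|/A=O(\alpha/\kappa)=O(\kappa)$. In the time variable $\tau=\int_{t_1}^tA$, Equation (8) becomes
$$\frac{d\chi_j}{d\tau}=(1-\gamma)\cos\chi_j+O(\alpha/\kappa)\ \text{ if }\chi_j<\omega,\qquad\frac{d\ln\mu_j}{d\tau}=2(1-\gamma)\sin\chi_j+O(\alpha/\kappa).\tag{14}$$
Each $\chi_j$ thus increases at rate at least $(1-\gamma)/2$ until the neuron is parked, and then stays at $\omega$. In particular, the interval can only end because $\alpha=\kappa^2$ or $\bar q=q^*-\kappa$.

All neurons are parked once $\tau\ge\tau_0=3/(1-\gamma)$. We have $\mu=\Theta(\lambda^2)$ for $\tau\le\tau_0$, and $d\ln\mu/d\tau=\Theta(1)$ afterwards.

**Step 2: the kernel is nearly symmetric.** Define the nondecreasing function
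$$\zeta=\varepsilon+\frac1\kappa\int_0^{\min(\tau,\tau_0)}\alpha\,d\tau'\ \le\ \varepsilon+\tau_0\kappa .$$
We claim that
$$\mathsf m_l=\frac\mu{12}\big(1+O(\zeta)\big)\ \text{ for all }l,\qquad\operatorname{dist}(M\mathbf v,\mathbb R\mathbf v)=O(\zeta\mu).\tag{15}$$

Suppose first that $\tau\le\tau_0$. The neurons that started in a window have mass $O(\delta\mu)$ and can be ignored. We compare every other neuron with an ideal one. The ideal neuron starts from the same values at $t=0$, follows (14) without error terms, and stops at $\omega$.

Let $V(\chi)=\int_0^\chi d\chi'/\cos\chi'$. Until the neuron is parked,
$$V(\chi_j)=V(\chi_j^0)+(1-\gamma)\tau+O(\zeta).$$
Hence $\chi_j$ and $\ln\mu_j$ are within $O(\zeta)$ of their ideal values. The two neurons are both parked or both unparked, unless $|V(\chi_j^0)+(1-\gamma)\tau-V(\omega)|=O(\zeta)$. By Condition 1, this exception concerns a fraction $O(\zeta)$ of the neurons.

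The ideal contributions to $\mathsf m_l$ and $M$ are $\lambda^2/m$ times functions of $(\mathsf s_j,\phi_j^0)$ with supremum norm and total variation $O(1)$. Replacing the sums by integrals costs $O(\lambda^2\delta^3)$ and yields a symmetric distribution. Lemma 5 then gives (15).

Suppose now that $\tau\ge\tau_0$. For $l=(i,\mathsf s)$, let $\varphi_l=\mathsf sP_ie(i\pi/3-\mathsf s\omega)$. Then
$$\beta=\sum_l\mathsf m_l\varphi_l,\qquad M=2\sum_l\mathsf m_l\varphi_l\varphi_l^\top,\qquad\dot{\mathsf m}_l=2\mathsf m_l\langle\varphi_l,g\rangle .$$
By (7), $\langle\varphi_l,\mathbf v\rangle=(1-\gamma)\sin\omega$ for every $l$, and $\sum_l\varphi_l\in\mathbb R\mathbf v$. Therefore $\bar\beta=\frac\mu{12}\sum_l\varphi_l$. Consider
$$\mathcal H=\ln\frac\mu{12}-\frac1{12}\sum_l\ln\mathsf m_l=\frac1{12}\sum_l\Big(\frac{12\mathsf m_l}\mu-1-\ln\frac{12\mathsf m_l}\mu\Big).$$
Since $\beta-\bar\beta\perp\mathbf v$ and $F$ is convex,
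$$\dot{\mathcal H}=\frac2\mu\langle\beta-\bar\beta,g\rangle=-\frac2\mu\big\langle\beta-\bar\beta,\nabla F(\beta)-\nabla F(\bar\beta)\big\rangle\le0 .$$
The first case gives $\mathcal H=O(\zeta^2)$ at $\tau_0$, so this bound persists. It implies the first part of (15). The second part follows, because $M\mathbf v=2(1-\gamma)\sin\omega\sum_l\mathsf m_l\varphi_l$.

**Step 3: the predictions are nearly symmetric.** By (15) and Lemma 5, the eigenvalues of $M$ are $\Theta(\mu)$. Hence $\dot{\bar q}=\frac\delta3\langle\mathbf v,Mg\rangle=\Theta(\delta\mu A)$, and
$$\delta\int_0^\tau\mu\,d\tau'=\Theta\big(\bar q(t)-\bar q(t_1)\big),\qquad\delta^2\int_{t_1}^t\mu\,dt'\le C/\kappa.\tag{16}$$

Let $E=F(\beta)-F(\bar\beta)$. As $\nabla F(\bar\beta)\perp\beta-\bar\beta$, Lemma 6 gives $E=\Theta(\|u\|^2+\|q-\bar q\mathbf 1\|^2)$. We also have
$$\langle\Delta,\mathbf v\rangle=-\delta\sum_p\big(\partial_qf(u_p,q_p)-\partial_qf(0,\bar q)\big)=O(\delta E).$$
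The first order terms vanish here because $f$ is even in $u$ and $\sum_p(q_p-\bar q)=0$. With (15), we obtain
$$\dot E=-\langle\Delta,M\Delta\rangle-A\langle\Delta,M\mathbf v\rangle\le\mu\big(-c\|\Delta\|^2+C\delta\zeta\|\Delta\|+C\delta^2E\big)\le C\mu\delta^2(\zeta^2+E).$$
Since $E(t_1)=O(\varepsilon^2)$, Grönwall's inequality and (16) give $E\le C_\kappa\zeta^2$.

We need to gain a further factor $\delta$ for $u$. Let $H=\partial_u^2f(0,\bar q)=\Theta(1)$. Since $\partial_uf(0,\cdot)=0$ and $\|u\|\le\delta$, Equation (11) gives $g=A\mathbf v-HRu+O(\delta\sqrt E)$. Thus
$$\dot u=R^\top Mg=-H\,R^\top MR\,u+O\big(\mu\delta(\zeta+\sqrt E)\big).$$
So $\|u\|$ decreases whenever it exceeds $C_\kappa\delta\zeta$. Altogether, $\alpha\le C_\kappa\zeta$.

Inserting this bound in the definition of $\zeta$ and applying Grönwall's inequality on $[0,\tau_0]$ gives $\zeta\le C_\kappa\varepsilon$. For $\varepsilon$ small enough, $\alpha\le\kappa^2/2$ on $[t_1,t_2)$.

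**Step 4: conclusion.** Since $\mu\ge c\lambda^2$, Equation (16) shows that $t_2$ is finite. By Steps 1 and 3, $\bar q(t_2)=q^*-\kappa$. With (15), this gives the first point.

Let $\tau_2=\tau(t_2)$. By (16), $\delta\int_0^{\tau_2}\mu\,d\tau=\Theta(1)$. The growth of $\mu$ described in Step 1 gives
$$\int_0^{\tau_2}\mu\,d\tau\le C\mu(t_2)\min(\tau_2,1).$$
Hence $\rho\le C\min(\tau_2,1)$. Step 1 also gives $\chi_j(t_2)+\omega\ge c\min(\tau_2,1)$, which proves the second point.

Next, $\mu\ge c\lambda^2$ implies $\rho+\tau_2=O(1/(\lambda^2\delta))$. As $\|g\|=O(A)$, the third point follows. Finally, $\tau_2\le\tau_0$ implies $\lambda^2\delta\ge c$, which gives the fourth point. ∎

### B.5 Phase 3

*Proof of Lemma 4.* Let $[t_2,t_3)$ be the largest interval on which all neurons are sheltered and $\int_{t_2}^t\|g\|<\sqrt\kappa\rho$. On this interval $L-L^*=O(\kappa^2)$, so $|u_p|+|q_p-q^*|=O(\kappa)$ and the walls hold.

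Both $|\dot\chi_j|$ and $|\frac d{dt}\ln\mu_j|$ are $O(\|g\|)$. By Lemma 3, for small $\kappa$ we thus keep $\chi_j+\omega\ge c\rho$ and $\mathsf m_l=\Theta(\mu(t_2))$. In particular, the interval cannot end because a neuron stops being sheltered.

Lemma 5 gives $\dot L=-\langle g,Mg\rangle\le-c\mu(t_2)\|g\|^2$. By (11) and the strong convexity of $f$, we have the Polyak–Łojasiewicz inequality $\|g\|\ge c\delta\sqrt{L-L^*}$. Therefore, while $L>L^*$,
$$\frac d{dt}\sqrt{L-L^*}\le-c\,\delta\mu(t_2)\|g\|=-c\|g\|/\rho .$$
If $L=L^*$, then $g=0$. Integrating gives $\int_{t_2}^{t_3}\|g\|\le C\kappa\rho<\sqrt\kappa\rho$, so $t_3=\infty$. The same two inequalities show that $L-L^*$ decays exponentially. ∎

*Proof of Theorem 2.* Take $c_1=\sqrt\varepsilon$ and $\delta_1=\varepsilon$. By Lemmas 2, 3 and 4, each $\phi_j$ and $\ln\mu_j$ converges, and stays within $O(\delta+1/(\lambda^2\delta))$ of its initial value. Since $\delta\le1/(\lambda^2\delta)$, this proves convergence and the second point.

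In the limit, $L=L^*$. So $(u_p,q_p)=(0,q^*)$, which is the best linear predictor of each cluster. It is positive for $k\le N/2$ and negative otherwise. The odd indices $k$ with $3\le k\le N/2$ are thus misclassified, and so are their mirror images. This makes at least $N/2-2$ errors per cluster, and $n/2-6$ in total.

Finally, $g=0$ in the limit, so $G$ vanishes on the sectors. Every neuron is still sheltered. The walls hold, so $\mathsf s_jG<0$ just beyond the end $\chi_j=\omega$. By Lemma 1, $\theta^\infty$ is a local minimum. ∎

## Appendix C. Proof of Proposition 3

The $2n$ kinks cut the circle into open arcs of length at least $\delta$. On each arc $J$, the set $\mathfrak D$ is a single vector $D_J$. The vectors of two adjacent arcs differ by $\pm(1-\gamma)r_kx_k$, so $\sum_J\|D_J\|^2\ge c\|r\|^2$.

By Condition 1, a fraction at least $c\delta$ of the neurons starts in the middle third of each arc. Fix a small constant $c_3$. By (2), as long as $\int_0^t\|r\|\le c_3\delta$, these neurons stay in their arcs and keep at least half of their mass. During this time, (3) gives
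$$\dot L\le-c\lambda^2\delta\|r\|^2.\tag{17}$$

For the square loss, $\|r\|=\Theta(\sqrt L)$, so $\int_0^t\|r\|\le C\sqrt{L(\theta^0)}/(\lambda^2\delta)$. For the logistic loss, $\|r\|\ge c$ while $L\ge(\ln2)/n$, and during this time $\int_0^t\|r\|\le CL(\theta^0)/(\lambda^2\delta)$. The bound (6) holds for any unit norm inputs. In both cases, we get
$$\int_0^t\|r\|\le C\,\frac{1+\lambda^2\delta^3}{\lambda^2\delta}\le C\delta\big(C_2^{-2}+\delta\big)<c_3\delta$$
for large $C_2$ and small $\delta_2$. For the square loss, (17) thus holds forever and $L\to0$. For the logistic loss, $L$ falls below $(\ln2)/n$ in finite time.

We finish the logistic case with an argument of Lyu and Li (2020). From that time on, all margins $y_kh_\theta(x_k)$ are bounded below by a positive number. The quantity
$$Z=\sum_kr_kh_\theta(x_k)=\sum_j\mathsf s_j\mu_jG(e(\phi_j))$$
is then positive and bounded. By (2), $\dot\mu=2Z$, so $\mu$ grows at most linearly. By (3) and the Cauchy–Schwarz inequality, $\dot L\le-Z^2/\mu$. If $L$ had a positive limit, the smallest margin would stay bounded, and $Z$ would stay bounded away from zero. Then $\int\dot L\,dt=-\infty$, which is impossible. ∎
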